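# One Comparison Sets the Regret–Instability Trade-off: Linear Bandits and Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $K$-armed bandits, the best product of worst-case regret and pull-count standard deviation is $T^{3/2}$, up to a factor $\log K$. We find the general law behind this fact. Consider any linear partial monitoring game with Gaussian noise, $K$ actions and dimension $d$. Measure instability by the largest standard deviation of the number of rounds given to a group of actions. Let $\Gamma(\lambda)$ be the cost of comparing a *single pair* of actions at accuracy $\lambda$. Once $T\ge\widetilde O(d^4)\,\Gamma(\lambda)$, the least instability compatible with regret $\lambda T$ lies between constant multiples of $\sqrt{T\Gamma(\lambda)}$ and $\sqrt{T\Gamma(\lambda)}\log K$. The constants are absolute, and the logarithm is necessary even for ordinary bandits. At regret $R$, the frontier is therefore $T^{3/2}/R$ in locally observable games and $T^2/R^{3/2}$ in the other learnable games. For linear bandits, a second algorithm attains the dimension-free frontier on every finite action set, all the way down to the minimax regret, up to factors polylogarithmic in $KT$. Its analysis rests on a Lipschitz inequality for greedy experimental design.

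## 1. Introduction

An adaptive experiment decides how traffic, patients or budget are divided among competing options. Regret measures the average quality of this division. It does not say whether a second run would produce a similar one.

Concentration of the allocation has been studied as a condition for valid inference since Lai and Wei (1982). Kalvit and Zeevi (2021), Praharaj and Khamaru (2025) and Halder et al. (2026) examine it for bandit algorithms. In response-adaptive trials, Hu, Rosenberger and Zhang (2006) proved a Cramér–Rao bound on the variance of allocation proportions. The designs of Hu, Zhang and He (2009) and Yagouti, Degenne and Kaufmann (2026) attain it asymptotically for a given target allocation.

Chen and Lu (2026) asked how much variability low regret forces. For a fixed number of arms, they showed that the optimal product of regret and instability is $T^{3/2}$ up to logarithms. Wang, Ye and Zhong (2026) then proved the upper bound $O(T^{3/2}\log K)$, together with a finite-time lower bound of order $T^{3/2}$.

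The notable feature of their result is the absence of any power of $K$. The exponent of $T$ alone is easy to attain. Restarting a minimax algorithm on $B$ independent blocks gives regret $O(\sqrt{BKT})$ and instability $O(T/\sqrt B)$, which loses a factor $\sqrt K$. Wang, Ye and Zhong avoid this loss by sorting all potential pulls offline and applying the Efron–Stein inequality. Their sorting works because each arm's index depends only on that arm's rewards. It is unavailable once one action reveals information about another. Three questions follow: (i) what determines the frontier when actions share information, (ii) whether the dimension still drops out near the minimax regret, and (iii) whether $\log K$ is a real cost.

**Contributions.**

- **The frontier of every game.** One quantity, the cost $\Gamma$ of a pairwise comparison, determines the frontier within a factor $O(\log K)$, above a threshold polynomial in $d$ (Theorems 1 and 3). For feedback graphs, neither the independence number nor the domination number appears (Corollary 4).
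- **The logarithm is necessary.** For groups of arms, the optimal product in $K$-armed bandits has order exactly $T^{3/2}\log K$ in this regime. For linear bandits on $\{0,1\}^d$ it has order $dT^{3/2}$ (Theorem 2).
- **The whole frontier for linear bandits.** For every finite action set, the product $O(T^{3/2}\log K\sqrt{\log KT})$ is attainable down to regret $\sqrt{dT}\,\mathrm{polylog}(KT)$ (Theorem 5).
- **Two new tools.** The first is a fixed-point allocation that measures precisely the quantities to which it is sensitive. The second is a dimension-free Lipschitz bound for greedy design (Lemma 9), which replaces offline sorting.

Several ingredients are borrowed. Our lower bounds follow the path-of-instances argument of Chen and Lu, in Cramér–Rao form. Epasto et al. (2020) proved that approximate soft-max functions have Lipschitz constant $\Omega(\log K)$, and Theorem 2 is a bandit counterpart. We use the optimal designs of Elfving (1952) and Kiefer and Wolfowitz (1960). Algorithm 2 draws on online row sampling (Cohen, Musco and Pachocki, 2016) and on exact soft-max sampling from noisy values (Dughmi et al., 2017). The principle that a one-dimensional subproblem can be hardest appears in Donoho and Liu (1991).

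**Organization.** Section 2 gives the model, and Section 3 states the results. Sections 4 and 5 analyze the general algorithm. Section 6 treats linear bandits, Section 7 proves the lower bounds, and Section 8 concludes.

## 2. Model and performance metrics

**Games.** We use linear partial monitoring (Kirschner, Lattimore and Krause, 2020). Each action $a\in[K]$ has a known vector $x_a\in\mathbb R^d$ and a known matrix $B_a$ with $d$ columns. The parameter $\theta$ is unknown. Action $a$ has mean reward $\mu_a=\langle x_a,\theta\rangle$ and gap $\Delta_a=\max_b\mu_b-\mu_a$. In round $t\le T$ the learner plays $A_t$ and observes $B_{A_t}\theta$ plus independent standard Gaussian noise. The instance class is
$$\Theta=\{\theta:\max_a\Delta_a(\theta)\le1\}.$$
A *linear bandit* has $B_a=x_a^\top$. The $K$-armed bandit is the case in which the $x_a$ are the standard basis vectors.

Write $H_a=B_a^\top B_a$, $H(w)=\sum_aw_aH_a$ and $\|u\|_V^2=u^\top Vu$. We assume that the $x_a$ are not all equal and that $\sum_aH_a$ is invertible. This excludes only degenerate cases. If some $x_a-x_b$ lies outside the range of $\sum_aH_a$, regret is linear. Otherwise we may project onto that range.

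**Definition (Regret and instability).** For $G\subseteq[K]$, let $N_G=\sum_{t\le T}\mathbf 1\{A_t\in G\}$. An algorithm has
$$\mathcal R=\sup_{\theta\in\Theta}\mathbb E\sum_{t\le T}\Delta_{A_t},\qquad \mathcal S=\sup_{\theta\in\Theta}\max_{G\subseteq[K]}\sqrt{\operatorname{Var}N_G}.$$
The *frontier* $\mathcal S^\star(R)$ is the infimum of $\mathcal S$ over algorithms with $\mathcal R\le R$.

Earlier work takes $G$ to be a single arm, so our upper bounds also apply to that measure. Groups are needed in structured problems, because spreading play over copies of an action reduces single-arm variances without changing anything else.

**Definition (Comparison cost).** For $\lambda>0$, let $c_a=1+\Delta_a/\lambda$. Define
$$\Gamma(\theta,\lambda)=\max_{a,b}\ \inf\Big\{\sum_ic_iw_i:\ w\in(0,\infty)^K,\ \|x_a-x_b\|_{H(w)^{-1}}\le\lambda+\Delta_a+\Delta_b\Big\},$$
and $\Gamma(\lambda)=\sup_{\theta\in\Theta}\Gamma(\theta,\lambda)$.

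Thus $\Gamma$ is the cost of estimating one reward difference, when each round costs one unit plus its regret in units of $\lambda$.

We record two elementary facts. For $M\ge1$, the definition gives $\Gamma(\theta/M,\lambda/M)=M^2\Gamma(\theta,\lambda)$ and $\Gamma(\theta,\lambda)\le M^3\Gamma(\theta,M\lambda)$. Hence
$$M^2\Gamma(M\lambda)\le\Gamma(\lambda)\le M^3\Gamma(M\lambda),\qquad \Gamma(\theta,\lambda)\le2\Gamma(\lambda)\ \text{ for }\theta\in2\Theta.\tag{1}$$
Next, let $|u|_\theta=\max_{a,b}\langle x_a-x_b,u\rangle/(\lambda+\Delta_a+\Delta_b)$. Since $\Delta_a(\theta+u)=\max_b\{\Delta_a-\Delta_b+\langle x_b-x_a,u\rangle\}$,
$$\Big|\frac{c_a(\theta+u)}{c_a(\theta)}-1\Big|\le|u|_\theta\qquad\text{whenever }|u|_\theta\le1.\tag{2}$$

Throughout, $L=\log(2K)$ and $\iota=\lceil10\log(KT)\rceil$. The letter $C$ denotes an absolute constant that may change between occurrences. The constants $C_0$ and $C_1$ are absolute and sufficiently large.

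## 3. Fundamental limits and matching algorithms

### 3.1 Lower bounds

**Theorem 1 (Lower bound for every game).** For every game, every $T$ and every $0<\lambda\le1/32$,
$$\mathcal S^\star(\lambda T)\ge\tfrac1{768}\sqrt{T\,\Gamma(\lambda)}.$$

**Theorem 2 (The logarithm is necessary).** Consider a linear bandit. Suppose there are $u_1,\dots,u_k$ such that $a\mapsto(\langle x_a,u_j\rangle)_{j\le k}$ maps $[K]$ onto $\{0,1\}^k$. Then
$$\mathcal S^\star(R)\ge\frac{kT^{3/2}}{16R}\qquad\text{for }0<R\le T/4.$$
This applies to the $K$-armed bandit with $k=\lfloor\log_2K\rfloor$, and to the action set $\{0,1\}^d$ with $k=d$.

Both theorems are proved in Section 7.

### 3.2 An algorithm for every game

Given $\theta$ and $\lambda\in(0,1]$, we define a target allocation $q_\lambda(\theta)$. Begin with a soft-max distribution and smoothed costs:
$$p_a\propto e^{L\mu_a/\lambda},\qquad \gamma_a=1-L^{-1}\log p_a.$$
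For a design criterion $\Psi$, let $r[\Psi]$ be the probability vector minimizing
$$\Psi(r/\gamma)+L^{-1}\sum_ir_i\log r_i,\tag{3}$$
where division is coordinatewise. Let $r^0$ correspond to $\Psi(w)=-\frac1d\log\det H(w)$. Let $r^{ab}$ correspond to $\Psi(w)=\log\|x_a-x_b\|^2_{H(w)^{-1}}$, with $r^{ab}=r^0$ when $x_a=x_b$.

Comparing good actions requires exploratory actions. How often those are played depends on their own gaps, which must be measured in turn. We close this recursion with a fixed point:
$$\rho=\tfrac14p+\tfrac14r^0+\tfrac12\sum_{a,b}\rho_ap_b\,r^{ab},\qquad q_\lambda(\theta)=\frac\rho\gamma+\Big(1-\sum_i\frac{\rho_i}{\gamma_i}\Big)p.\tag{4}$$
The equation for $\rho$ is a contraction in $\ell_1$, so it has a unique solution, and this solution is a probability vector.

> **Algorithm 1** (input $\lambda$). Set $\hat\theta_{-1}=0$ and $n_0=\lceil\lambda T/(d\iota)\rceil$. For $k=0,1,\dots$, until time $T$:
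> 1. Let $n_k=2^kn_0$ and $\lambda_k=\max\{\lambda,2^{-k}\}$.
> 2. Play $n_k$ independent draws from $q_{\lambda_k}(\hat\theta_{k-1})$.
> 3. Let $\hat\theta_k$ be a least-squares estimate from these rounds alone.

**Theorem 3 (Matching upper bound).** Let $\lambda\le1$ satisfy $\lambda\Gamma(\lambda)\ge1$, and let $T\ge C_0d^4\iota^6\,\Gamma(\lambda)$. Then
$$\mathcal S^\star(\lambda T)\le C\log K\,\sqrt{T\,\Gamma(\lambda)}.$$

The proof is in Sections 4 and 5. By (1), the condition $\lambda\Gamma(\lambda)\ge1$ holds whenever $\lambda\le\min\{1,\Gamma(1)\}$. Neither end of the factor $\log K$ can be improved in general. Theorem 2 attains the upper end, and a two-armed bandit with duplicated arms attains the lower end.

The comparison cost is usually easy to compute. In a *feedback graph* (Alon et al., 2015), $\theta=\mu\in\mathbb R^K$, and each action reveals noisy rewards of its out-neighbors. The graph is *strongly observable* if every action is observed by itself or by all other actions. Call a general game *locally observable* if, for every $\theta$ and all actions $a,b$ optimal at $\theta$, the vector $x_a-x_b$ lies in the range of $\sum_{i:\Delta_i=0}H_i$.

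**Corollary 4 (Classification).** Let $\lambda\le1$.

1. Every linear bandit with $d\ge2$ and every strongly observable graph has $\lambda^{-2}\le\Gamma(\lambda)\le4\lambda^{-2}$. Hence, for $Cd^2\iota^3\sqrt T\le R\le T/32$,
$$\frac{T^{3/2}}{CR}\le\mathcal S^\star(R)\le C\log K\,\frac{T^{3/2}}R.$$
2. Every other graph in which all actions are observed has $\lambda^{-3}\le\Gamma(\lambda)\le8\lambda^{-3}$. Hence, for $CK^{4/3}\iota^2T^{2/3}\le R\le T/32$,
$$\frac{T^2}{CR^{3/2}}\le\mathcal S^\star(R)\le C\log K\,\frac{T^2}{R^{3/2}}.$$
3. Up to game-dependent constants, $\Gamma(\lambda)$ is $\lambda^{-2}$ in every locally observable game and $\lambda^{-3}$ in every other game.

The proof is in Section 7.3. The last part parallels the classification of minimax regret by Bartók et al. (2014) and Kirschner, Lattimore and Krause (2020).

### 3.3 Linear bandits down to the minimax regret

Near regret $\sqrt{dT}$, exploration fills much of the horizon and must itself be stable. Our second algorithm uses estimates only to decide where to look. It then adds pulls so that the estimates cancel from the expected allocation.

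The input is a temperature $\tau\le1$. Choose $J$ with $8^J\tau\in[12,96)$, and set
$$\tau_j=8^{J-j}\tau,\qquad\varepsilon_j=2\iota^3\tau_j,\qquad n_j=\lceil2^{14}\iota/\tau_j^2\rceil.$$
Choose $d$ *basis arms* whose vectors maximize the absolute determinant (Awerbuch and Kleinberg, 2008). Let $W_0$ be the sum of their matrices $x_ax_a^\top$. Cramer's rule gives $x_a^\top W_0^{-1}x_a\le d$ for every arm.

The algorithm keeps a set $\mathcal A$ of arms and estimates $\hat\mu_a$, with $\hat\Delta_a=\max_{b\in\mathcal A}\hat\mu_b-\hat\mu_a$. In phase $j$, a *batch* is $n_j$ pulls of one arm. A *rounding* of a number is a random adjacent integer with that mean. There are two subroutines.

- **Draw.** Propose $b\in\mathcal A$ with probability proportional to $e^{\hat\mu_b/\tau_j}$. Pull a batch of $b$, with average $\bar Y$. Let $Z=e^{(\bar Y-\hat\mu_b)/\tau_j}$, clipped to $[1/2,2]$. Pull further batches of $b$ until their total number is a rounding of $2Z$. Return $\bar Y$ with probability $Z/2$, and otherwise start again.
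- **Probe$(a)$.** Call Draw, and pull two batches of $a$. Return the value of Draw minus the average of the first batch. Keep the second batch *sealed* until the phase ends.

Let $\eta$ have density $e^{-|s|}/2$. Put $g(s)=(1-e^{-s/\iota})_+$ and $\kappa=e^2(\iota+1)$.

> **Algorithm 2** (input $\tau$; stop at time $T$).
> 1. Pull arm 1 for $\iota$ rounds. Set every $\hat\mu_a$ to the average reward, and set $\mathcal A=[K]$.
> 2. For $j=0,\dots,J-1$, set $W=W_0$ and sweep through $a\in\mathcal A$ in increasing order, skipping zero vectors. Draw an independent copy $\eta_a$ of $\eta$, and put
> $$\ell=x_a^\top W^{-1}x_a,\qquad z(y)=\iota\big[1+\iota(y/\varepsilon_j-1)_+-\log(n_j\ell)\big],\qquad\hat z=z(\hat\Delta_a).$$
> If $\eta_a>\hat z-1$, do the following.
>    - Let $Y_a=\mathrm{Probe}(a)$ and $t_a=n_j^{-1}\exp\{1+\iota(Y_a/\varepsilon_j-1)_+-\eta_a/\iota\}$.
>    - Add $w_ax_ax_a^\top$ to $W$, where $w_a=(1/t_a-1/\ell)_+$.
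>    - Let $U=\kappa\,\mathbb E_\eta\, g(\eta-z(Y_a))/\mathbb P(\eta>\hat z-1)$, clipped to $[1,\kappa]$. Repeat Probe$(a)$, ignoring the returned values, until the total number of calls is a rounding of $U$.
>
>    After the sweep, remove from $\mathcal A$ the arms with $\hat\Delta_a>7\varepsilon_j/16$. Pull each basis arm once. Refit $\hat\mu$ by least squares on these $d$ pulls and the sealed batches of the phase.
> 3. With $j=J$, call Draw repeatedly.

**Theorem 5 (Linear bandits).** Consider any linear bandit, allowing arbitrary $1$-sub-Gaussian reward distributions with means $\langle x_a,\theta\rangle$. If $C_0\iota^3\sqrt{d/T}\le\tau\le1$, then Algorithm 2 satisfies
$$\mathcal R\le C\tau T\log K,\qquad\mathcal S\le\frac{C\sqrt{T\log(KT)}}\tau.$$
In particular, $\mathcal R\mathcal S\le CT^{3/2}\log K\sqrt{\log(KT)}$.

The proof is in Section 6. Every action set with $2\le d\le T$ forces $\mathcal R\ge\sqrt{(d-1)T}/8$ (Remark 10). Theorems 1 and 5 therefore determine the frontier of every such linear bandit, from the minimax regret up to $T/32$, within polylogarithmic factors in regret and instability.

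## 4. Sensitivity of the target allocation

Fix $\lambda\in(0,1]$, and write $\Gamma=\Gamma(\lambda)$ and $q=q_\lambda$. We have $c_a\le\gamma_a\le c_a+1\le2c_a$. If $\gamma_a\ge2$, then $p_a=e^{-L(\gamma_a-1)}\le e^{2-\gamma_a}/(2K)$. Thus
$$\sum_ap_a\gamma_a^4\le C.\tag{5}$$

Each criterion in (3) is smooth, convex and nonincreasing on $(0,\infty)^K$, and satisfies $\Psi(sw)=\Psi(w)-\log s$. Convexity of the pairwise criterion holds because
$$\|x\|_{H(w)^{-1}}^{-2}=\min_{\langle x,u\rangle=1}u^\top H(w)u\tag{6}$$
is positive and concave in $w$.

**Lemma 6 (Regularized designs).** Let $r=r[\Psi]$, $w=r/\gamma$ and $v_i=-\partial_i\Psi(w)/\gamma_i$. Then $\Psi(w)\le1+\inf_{r'}\Psi(r'/\gamma)$ and $0\le v_i\le2$. If $\gamma$ varies smoothly with $\zeta_i=\dot\gamma_i/\gamma_i$, then
$$\|\dot r\|_1\le4L\Big(\sum_ir_i\zeta_i^2\Big)^{1/2}.$$

*Proof.* The entropy term in (3) has range at most $1$, which gives the first claim. Its infinite slope at the boundary makes the minimizer interior. The implicit function theorem then makes $r$ smooth in $\gamma$.

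Stationarity says that $\log r_i-Lv_i$ does not depend on $i$. Homogeneity gives $\sum_ir_iv_i=1$. Hence
$$L(v_i-1)=\log r_i-\sum_br_b\log r_b\le L,$$
and $0\le v_i\le2$.

Scaling $\gamma$ leaves $r$ unchanged, so we may center $\zeta$ to have $\sum_ir_i\zeta_i=0$. Put $\xi_i=\dot r_i/r_i$, so that $\dot w_i=w_i(\xi_i-\zeta_i)$. Differentiating $\gamma_iv_i=-\partial_i\Psi(w)$ gives
$$\sum_ir_i(\xi_i-\zeta_i)(\dot v_i+v_i\zeta_i)=-\dot w^\top\nabla^2\Psi(w)\dot w\le0.$$
Here $\dot v_i$ equals $\xi_i/L$ plus a constant, and the constant contributes nothing. With norms in $L^2(r)$, we obtain
$$\|\xi\|^2/L\le3\|\xi\|\|\zeta\|+2\|\zeta\|^2.$$
Therefore $\|\dot r\|_1\le\|\xi\|\le4L\|\zeta\|$. ∎

The third part of the next lemma is the central estimate. It bounds the movement of the target in any direction by the information that the target collects in that direction.

**Lemma 7 (The target).** For $\theta\in2\Theta$ and every $u\in\mathbb R^d$:

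1. $\sum_aq_a\Delta_a\le2\lambda$.
2. $\operatorname{tr}(H(q)^{-1}H_a)\le16d\,c_a$ for every $a$.
3. $\sum_ac_a|\partial_uq_a|\le CL\sqrt\Gamma\,\|u\|_{H(q)}$.

*Proof.* We have $\Delta_a/\gamma_a\le\lambda$, and the soft-max satisfies $\sum_ap_a\Delta_a\le(\lambda/L)\log K\le\lambda$. This proves part 1. For the determinant criterion, $v_a=\operatorname{tr}(H(r^0/\gamma)^{-1}H_a)/(d\gamma_a)\le2$. Since $q\ge r^0/(4\gamma)$, part 2 follows.

For part 3, let dots denote $\partial_u$. Then
$$\zeta_a=\frac{\dot\gamma_a}{\gamma_a}=\sum_bp_b\frac{\langle x_b-x_a,u\rangle}{\lambda\gamma_a},\qquad\dot p_a=-L\gamma_a\zeta_ap_a.$$
Lemma 6, the definition of $\Gamma$ and (1) give
$$\|x_a-x_b\|^2_{H(r^{ab}/\gamma)^{-1}}\le C\Gamma(\lambda+\Delta_a+\Delta_b)^2\le C\Gamma\lambda^2\gamma_a^2\gamma_b^2.$$
Cauchy–Schwarz and (5) now yield $\zeta_a^2\le C\Gamma\sum_bp_b\,u^\top H(r^{ab}/\gamma)u$. Average over $a\sim\rho$. The fixed-point equation gives $\sum_{a,b}\rho_ap_br^{ab}\le2\rho$, so
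$$Q^2:=\sum_a\rho_a\zeta_a^2\le C\Gamma\,u^\top H(\rho/\gamma)u\le C\Gamma\|u\|^2_{H(q)}.\tag{7}$$

It remains to bound the movement of $q$ by $CLQ$. Since $p\le4\rho$, (5) gives $\sum_a\gamma_a|\dot p_a|\le CLQ$. Since $r^0\le4\rho$ and $\sum_{a,b}\rho_ap_br^{ab}\le2\rho$, Lemma 6 and Jensen's inequality give
$$\|\dot r^0\|_1+\sum_{a,b}\rho_ap_b\|\dot r^{ab}\|_1\le CLQ.$$
Differentiating the equation for $\rho$ then gives $\|\dot\rho\|_1\le\frac12\|\dot\rho\|_1+CLQ$. Consequently,
$$\sum_a\gamma_a|\partial_u(\rho_a/\gamma_a)|\le\|\dot\rho\|_1+Q\le CLQ.$$
The second term of $q$ in (4) obeys the same weighted bound, by this estimate, (5) and the bound on $\dot p$. Now apply (7). ∎

Fix $\theta\in\Theta$ and put $V=H(q(\theta))$. By Lemma 7(2), every $y\in\mathbb R^K$ satisfies
$$\|V^{-1/2}H(y)V^{-1/2}\|_{\rm op}\le16d\sum_ac_a(\theta)|y_a|.\tag{8}$$

**Lemma 8 (Local Lipschitz bound).** Let $\mathcal B=\{\theta':\|\theta'-\theta\|_V\le1/(C_1dL\sqrt\Gamma)\}$. For $\theta',\theta''\in\mathcal B$,
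$$\sum_ac_a(\theta)|q_a(\theta')-q_a(\theta'')|\le CL\sqrt\Gamma\,\|\theta'-\theta''\|_V.$$

*Proof.* Apply (8) to the designs in the definition of $\Gamma$. This gives $|u|_\theta\le4\sqrt{d\Gamma}\|u\|_V$. By (2), costs on $\mathcal B$ are within a factor $2$ of those at $\theta$, and $\mathcal B\subseteq2\Theta$.

Follow a ray from $\theta$. As long as $H(q)\preceq2V$, Lemma 7(3) bounds the weighted movement of $q$ by $CL\sqrt\Gamma$ times the distance travelled. Inside $\mathcal B$ this is at most $C/(C_1d)$, so (8) gives $H(q)\preceq\frac32V$. By continuity, $H(q)\preceq2V$ on all of $\mathcal B$. Integrate Lemma 7(3) along the segment from $\theta'$ to $\theta''$. ∎

## 5. Regret and instability of Algorithm 1

We use two standard inequalities.

- *Matrix Bernstein* (Tropp, 2012). Take $n\ge b\iota$ i.i.d. positive semidefinite $d\times d$ matrices of norm at most $b$, whose mean has norm at most $2$. Their average is within $C\sqrt{b\iota/n}$ of the mean, except with probability $2de^{-\iota}$.
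- *Poincaré* (Bakry, Gentil and Ledoux, 2014, Chapter 4). For locally Lipschitz $F$, we have $\operatorname{Var}F\le C_P\,\mathbb E\|\nabla F\|^2$. Here $C_P=1$ for independent standard Gaussians. For independent variables whose densities are within factors $e^{\pm1}$ of $e^{-|s|}/2$, one can take $C_P=4e^2$.

*Proof of Theorem 3.* It suffices to prove regret $C\lambda T$. Running the algorithm with $\lambda/C$ and using (1) then gives the theorem.

Fix $\theta\in\Theta$ and write $\Gamma=\Gamma(\lambda)$. Let $q^k$ be the distribution played in phase $k$. Put $\bar q^0=q^0$ and $\bar q^k=q_{\lambda_k}(\theta)$ for $k\ge1$. Let $V_k=H(\bar q^k)$ and $c^k_a=1+\Delta_a/\lambda_k$.

Lemma 7 gives $\operatorname{tr}(V_{k-1}^{-1}H_a)\le16d\,c^k_a$ and $\sum_a\bar q_a^kc_a^k\le3$. Hence
$$\operatorname{tr}(V_{k-1}^{-1}V_k)\le48d.\tag{9}$$
Define
$$\Gamma_k=\Gamma\lambda/\lambda_k,\qquad\delta_k=L\sqrt{d\iota\Gamma_k/n_k}.$$
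By (1) and the hypothesis, $\Gamma_k\ge\max\{\Gamma(\lambda_k),1/\lambda_k\}$. Since $n_k\lambda_k\ge n_0$, we have $n_k/\Gamma_k\ge C_0d^3\iota^5$. In particular, $d\delta_k\le C_0^{-1/2}$.

**Concentration.** For a complete phase $k$, let $M_k$ be the average of $V_k^{-1/2}H_{A_t}V_k^{-1/2}$ over its rounds. We claim that, with probability at least $1-CT^{-2}$,
$$\|\hat\theta_{k-1}-\theta\|_{V_k}\le C\sqrt{d\iota/n_k},\qquad\sum_ac^k_a|q^k_a-\bar q^k_a|\le C\delta_k,\qquad\|M_k-I\|_{\rm op}\le Cd\delta_k.\tag{10}$$
The first bound is asserted for $k\ge1$, and the third for complete phases.

Argue by induction. If $M_{k-1}\succeq I/2$, then given the actions, $\hat\theta_{k-1}-\theta$ is a centered Gaussian with covariance at most $2V_{k-1}^{-1}/n_{k-1}$. By (9) and Gaussian concentration, the first bound fails with probability at most $e^{-\iota}$. Since $d\delta_k$ is small, that bound places $\hat\theta_{k-1}$ in the ball of Lemma 8 for $\lambda_k$. The second bound follows. It is trivial for $k=0$.

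By (8), the conditional mean of $M_k$ is then within $Cd\delta_k$ of $I$. Matrix Bernstein with $b=32d/\lambda_k$ gives the third bound, and hence $M_k\succeq I/2$. There are at most $\iota$ phases, so a union bound proves the claim.

**Regret.** On (10), the distribution $q^k$ has mean gap at most $3\lambda_k$. The total regret is at most $3\lambda T+3\iota n_0+C/T\le C\lambda T$.

**Instability.** Fix $G$, and let $n_k'\le n_k$ be the deterministic length of phase $k$ after truncation at $T$. The difference $N_G-\sum_kn'_kq^k(G)$ is a martingale sum with variance at most $T\le T\Gamma$. Failure of (10) contributes $O(1)$ to the $L^2$ estimates below.

Phase $0$ has a deterministic distribution. The phases with $\lambda_{k-1}>\lambda$ have $n_k\le4T/(d\iota)$. Replacing $q^k$ by the deterministic $\bar q^k$ in these phases costs at most
$$C\sum_kn_k\delta_k\le CL\sum_k\sqrt{d\iota\Gamma n_k}\le CL\sqrt{T\Gamma}.$$

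In all later phases, $V_{k-1}=V_k=V$. Put
$$\xi_k=\sqrt{n_{k-1}}\,M_{k-1}^{1/2}V^{1/2}(\hat\theta_{k-1}-\theta),$$
using a fresh standard Gaussian if $M_{k-1}$ is singular. Given the earlier phases and the actions of phase $k-1$, this vector is standard Gaussian. The $\xi_k$ are therefore independent.

Let $\theta_k^\circ$ be the projection, in the $V$-norm, of $\theta+V^{-1/2}\xi_k/\sqrt{n_{k-1}}$ onto $\mathcal B$. On (10),
$$\|\hat\theta_{k-1}-\theta^\circ_k\|_V\le Cd\delta_k\sqrt{d\iota/n_k}.$$
By Lemma 8, replacing $q^k$ by $q_\lambda(\theta_k^\circ)$ in all these phases costs at most
$$C\sum_kdn_k\delta_k^2\le Cd^2L^2\iota^2\Gamma\le CL\sqrt{T\Gamma}.$$
The remaining terms $n'_kq_\lambda(\theta^\circ_k)(G)$ are independent. Each is $CL\sqrt{n_k\Gamma}$-Lipschitz in $\xi_k$. By the Gaussian Poincaré inequality, their sum has variance at most $CL^2T\Gamma$. ∎

## 6. Analysis for linear bandits

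### 6.1 Greedy design is Lipschitz

Changing one threshold $t_a$ can alter every later step of a sweep. The next lemma shows that these changes do not accumulate.

**Lemma 9.** Let $W_0\succ0$, let $x_1,\dots,x_K$ be nonzero, and let $t_1,\dots,t_K>0$. Define
$$\ell_a=x_a^\top W_{a-1}^{-1}x_a,\qquad w_a=(1/t_a-1/\ell_a)_+,\qquad W_a=W_{a-1}+w_ax_ax_a^\top.$$
The map $(\log t_a)_a\mapsto(t_aw_a)_a$ is $3$-Lipschitz in the Euclidean norm.

*Proof.* The map is locally Lipschitz, and it is smooth off the null set where some $t_a=\ell_a$. Take a directional derivative at a smooth point. For symmetric $X$, put $\|X\|_a^2=\operatorname{tr}(W_a^{-1}XW_a^{-1}X)$. Since $W_a\succeq W_{a-1}$, we have $\|X\|_a\le\|X\|_{a-1}$.

If $w_a>0$, the Sherman–Morrison formula gives $x_a^\top W_a^{-1}x_a=t_a$. Differentiating yields $x_a^\top W_a^{-1}\dot W_aW_a^{-1}x_a=-\dot t_a$. Since $\dot W_{a-1}=\dot W_a-\dot w_ax_ax_a^\top$,
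$$\|\dot W_{a-1}\|_{a-1}^2\ge\|\dot W_{a-1}\|_a^2=\|\dot W_a\|_a^2+2\dot w_a\dot t_a+t_a^2\dot w_a^2.$$
If $w_a=0$, then $\dot w_a=0$ and the same inequality holds. Sum over $a$ and use $\dot W_0=0$:
$$\sum_a(t_a\dot w_a)^2\le-2\sum_a(t_a\dot w_a)(\dot t_a/t_a).$$
Thus $\|(t_a\dot w_a)_a\|\le2\|(\dot t_a/t_a)_a\|$. The derivative of $t_aw_a$ is $t_a\dot w_a+(t_aw_a)\dot t_a/t_a$, and $0\le t_aw_a\le1$. ∎

### 6.2 Proof of Theorem 5

Fix an instance. We keep the subscript on $\tau_j$ and abbreviate $n=n_j$ and $\varepsilon=\varepsilon_j$ within a phase. The hypothesis on $\tau$ gives $n_jd\le T$.

**An idealized run.** At the start of phase $j$ we want
$$\{a:\Delta_a\le3\varepsilon\}\subseteq\mathcal A\subseteq\{a:\Delta_a\le4\varepsilon\},\qquad|\hat\mu_a-\mu_a|\le\tau_j/4\ \text{ on }\mathcal A.\tag{11}$$
For the analysis, let the run continue past time $T$, and make four changes.

1. If (11) fails, reset $\hat\mu=\mu$ and $\mathcal A=\{a:\Delta_a\le3\varepsilon\}$.
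2. Clip each unsealed batch average to within $\tau_j/4$ of its mean.
3. Condition the proposals in Draw on the set $O=\{b:\Delta_b\le\iota\tau_j\}$.
4. Sweep through all arms, using $\hat\Delta_a=\Delta_a$ outside $\mathcal A$.

We analyze this run first. At the end we show that it agrees with the real run with high probability.

**The estimates cancel.** The clipping of $Z$ is now inactive. Let $P_b$ be the law of a clipped batch average of $b$. The accepted pair $(b,\bar Y)$ in Draw has law proportional to
$$\mathbf 1\{b\in O\}\,e^{\hat\mu_b/\tau_j}\,e^{(y-\hat\mu_b)/\tau_j}P_b(dy)=\mathbf 1\{b\in O\}\,e^{y/\tau_j}P_b(dy).$$
This law depends only on the instance and on $j$. Let $\pi^j$ be its marginal on $b$. It is a soft-max over $O$ of numbers within $\tau_j/4$ of the true means, so
$$\sum_b\pi^j_b\Delta_b\le\tau_j(\log K+1/2).\tag{12}$$
In each trial, the conditional mean number of batches is four times the acceptance probability. A call of Draw therefore pulls $4\pi^j_b$ batches of $b$ in expectation. Its length has second moment at most $Cn^2$, since each trial succeeds with probability at least $1/4$.

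The output $Y_a$ of Probe$(a)$ likewise has a law independent of the past. It satisfies
$$-(\iota+\tfrac12)\tau_j\le Y_a-\Delta_a\le\tau_j/2.$$
Also $|\hat\Delta_a-\Delta_a|\le\tau_j/2$, and $z$ is $1/(2\iota\tau_j)$-Lipschitz. Hence
$$|z(Y_a)-\hat z|\le1,\qquad|z(Y_a)-z(\Delta_a)|\le1.\tag{13}$$

For an arm that is not probed, generate $Y_a$ from the same law without pulling anything, and define $t_a$ and $w_a$ by the same formulas. For every arm,
$$g_a:=t_aw_a=g(\eta_a-z(Y_a)).$$
By (13), this is zero for each unprobed arm. The sweep is therefore exactly the recursion of Lemma 9, applied to independent thresholds whose laws do not depend on the past.

**Number of probes.** The hazard rate of $\eta$ is at most $1$. Hence, for every real $s$,
$$\mathbb P(\eta>s+2)\ge e^{-2}\,\mathbb P(\eta>s),\qquad\frac{\mathbb P(\eta>s)}{\iota+1}\le\mathbb E\,g(\eta-s)\le\mathbb P(\eta>s).$$
Together with (13), these bounds show that the clipping of $U$ is inactive. Write $\mathbb E_a$ for expectation given everything before arm $a$ is processed. The definition of $U$ gives
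$$\mathbb E_a\mathbf 1\{a\text{ is probed}\}\le\mathbb E_a[\text{number of probes of }a]=\kappa\,\mathbb E_ag_a.\tag{14}$$

We have $g_a\le\log(1+w_a\ell_a)=\log(\det W_a/\det W_{a-1})$. Moreover, $\operatorname{tr}(W_0^{-1}W_K)\le d(1+\sum_aw_a)$ and $\mathbb Ew_a\le\mathbb E[1/t_a]\le n$. The AM–GM and Jensen inequalities give
$$\mathbb E\sum_ag_a\le d\log(1+Kn)\le d\iota.\tag{15}$$
The sweep therefore has expected length at most $6n\kappa d\iota$.

**Variance of a sweep.** Fix $f:[K]\to[-1,1]$. Let $X_a$ be the sum of $f(A_t)$ over all probes of $a$ in the sweep. One probe contributes the deterministic mean
$$m_a=n\big(2f(a)+4\pi^j(f)\big),\qquad|m_a|\le6n,$$
where $\pi^j(f)=\sum_b\pi^j_bf(b)$. Each probe is ordered before its own data are seen. By (14), the variables $X_a-\kappa m_ag_a$ are therefore martingale differences.

Each difference vanishes unless $a$ is probed. Given that it is probed, the difference has second moment at most $C\kappa^2n^2$. By (14) and (15), their sum has variance at most $C\kappa^3n^2d\iota$.

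Next view $F=\sum_am_ag_a$ as a function of the independent variables $s_a=\iota\log t_a$. By (13), each $s_a$ is a constant, plus $-\eta_a$, plus an independent variable in $[-1,1]$. Up to translation, its density is within factors $e^{\pm1}$ of the density of $\eta$.

At almost every point, the coordinates with $w_a=0$ are locally zero. Lemma 9 gives
$$\|\nabla_sF\|^2\le9\iota^{-2}(6n)^2\,|\{a:w_a>0\}|.$$
The last factor has mean at most $\kappa d\iota$. The Poincaré inequality yields $\operatorname{Var}F\le Cn^2d$.

Thus $\sum_aX_a$ has standard deviation at most $C\iota^2n_j\sqrt d$. The initial pulls and basis pulls are deterministic. Let $\sigma$ be the time at which step 2 ends. Summing over phases gives
$$\sqrt{\operatorname{Var}\sum_{t\le\sigma}f(A_t)}\le\frac{C\iota^3\sqrt d}{\tau^2}\le\frac{C\sqrt T}\tau.\tag{16}$$
Also $\mathbb E\sigma\le Cd\iota^3/\tau^2\le T$. Taking $f=1$ in (16) gives $\|(\sigma-T)_+\|_2\le C\sqrt T/\tau$.

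**The final phase.** Fix $G$ and take $f=\mathbf 1_G-\pi^J(G)$. Then $N_G$ differs from $\sum_{t\le T}f(A_t)$ by a constant.

Each call of Draw in step 3 has conditional $f$-mean zero. At most $2T/n_J$ calls begin by time $T$. Their total $f$-sum therefore has second moment at most $Cn_JT$. The same bound holds for the part of the last call beyond $T$, because its square is at most the sum of the squared call lengths. Combining this with (16) and the bound on $(\sigma-T)_+$ gives
$$\sqrt{\operatorname{Var}N_G}\le C\sqrt{T\iota}/\tau.$$

**Return to the real run.** Couple the two runs until time $T$. While they agree, consider the following events.

- An unsealed batch average needs clipping. This has probability at most $2e^{-\iota}$ per batch.
- A proposal falls outside $O$. This has probability at most $2Ke^{-\iota}$ per proposal.
- Some $|\eta_a|$ exceeds $\iota$. This has probability at most $Ke^{-\iota}$ per phase.

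Suppose none occurs. An arm outside $\mathcal A$ has $\Delta_a>3\varepsilon$, and $n\ell\le T$. Hence $\hat z>\iota+1$, and the arm is not probed.

It remains to check (11). It holds initially except with probability $2e^{-\iota}$, because $\tau_0/4\ge3$. The elimination rule preserves both inclusions, since $\varepsilon_{j+1}=\varepsilon_j/8$ and $|\hat\Delta_a-\Delta_a|\le\tau_j/2\le\varepsilon_j/16$.

All thresholds satisfy $t_a\ge1/n$, so $w_a\le n$. The least-squares design matrix therefore dominates $W_K$. A surviving arm has $\Delta_a\le\varepsilon/2$, so $Y_a\le\varepsilon$ and
$$x_a^\top W_K^{-1}x_a\le t_a\le e^2/n.$$
The design was chosen without looking at the regression rewards. The new estimate of this arm thus errs by at most $e\sqrt{2\iota/n}\le\tau_{j+1}/4$, except with probability $2e^{-\iota}$.

A union bound shows that the runs agree up to time $T$, except with probability $CT^{-2}$. The real standard deviation of $N_G$ exceeds the idealized one by at most $C$.

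**Regret.** While the runs agree, each pull in sweep $j$ has gap at most $4\varepsilon_j$. The sweeps therefore cost at most
$$C\sum_j\varepsilon_jn_jd\iota^2\le Cd\iota^6/\tau\le C\tau T.$$
The initial and basis pulls cost at most $Cd\iota$. By (12), step 3 costs at most $C\tau T\log K$. ∎

## 7. Proofs of the lower bounds and the classification

Along a line $\theta_s=\theta+su$, the score of the interaction is a martingale sum with variance $I(s)=\mathbb E_s\sum_tu^\top H_{A_t}u$. The derivative of $\mathbb E_sN_G$ is the covariance of $N_G$ with the score. Hence
$$\Big|\frac d{ds}\mathbb E_sN_G\Big|\le\mathcal S\sqrt{I(s)}\qquad\text{whenever }\theta_s\in\Theta.\tag{17}$$

### 7.1 Proof of Theorem 1

Suppose $\mathcal R\le\lambda T$, and put $\lambda'=8\lambda$. In this proof, $c_i$ and $|\cdot|_\theta$ are defined using $\lambda'$. By scaling and (1), there is $\theta\in\frac14\Theta$ with
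$$\Gamma':=\Gamma(\theta,\lambda')\ge8\Gamma(32\lambda)\ge\Gamma(\lambda)/4096.$$
Apply (6) and the minimax theorem to the pair attaining $\Gamma'$. This gives a vector $u$ with $|u|_\theta\ge1$ and
$$u^\top H_iu\le2c_i(\theta)/\Gamma'\qquad\text{for all }i.$$
Shrink $u$ until $|u|_\theta=1$, and let $(a,b)$ attain this value. By (2), for $|s|\le1$ we have $\theta_s\in\Theta$ and $(1-|s|)c_i(\theta)\le c_i(\theta_s)$. The regret bound at $\theta_s$ then gives
$$I(s)\le\frac{9T}{4\Gamma'(1-|s|)},\qquad\int_{-1}^1\sqrt{I(s)}\,ds\le6\sqrt{T/\Gamma'}.$$

No action is good at both endpoints. Indeed, comparing $i$ with $a$ at $\theta_1$ and with $b$ at $\theta_{-1}$ gives
$$\Delta_i(\theta_1)+\Delta_i(\theta_{-1})\ge\langle x_a-x_b,u\rangle-\Delta_a(\theta)-\Delta_b(\theta)=\lambda'.$$
Let $G=\{i:\Delta_i(\theta_1)<\lambda'/2\}$. The regret bound implies $\mathbb E_1N_G\ge3T/4$ and $\mathbb E_{-1}N_G\le T/4$. Integrating (17) gives
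$$\mathcal S\ge\sqrt{T\Gamma'}/12\ge\sqrt{T\Gamma(\lambda)}/768.\qquad∎$$

### 7.2 Proof of Theorem 2

Suppose $\mathcal R\le R$, and put $h=4R/(kT)$. For $v\in\{\pm1\}^k$, let $\theta^v=h\sum_jv_ju_j$. The gap of an arm is $h$ times the number of its $k$ bits that differ from the optimal pattern. In particular, $\theta^v\in\Theta$.

Flip $v_j$ along a straight line, and let $G=\{a:\langle x_a,u_j\rangle=1\}$. Every mean changes by at most $2h$. By (17), $\mathbb EN_G$ changes by at most $2h\mathcal S\sqrt T$. At the two endpoints, the expected numbers of rounds with bit $j$ wrong therefore sum to at least $T-2h\mathcal S\sqrt T$. Averaging over $v$ and summing over $j$ gives
$$R\ge\frac{hk}2\big(T-2h\mathcal S\sqrt T\big)=2R\big(1-2h\mathcal S/\sqrt T\big).$$
Thus $\mathcal S\ge\sqrt T/(4h)=kT^{3/2}/(16R)$. ∎

**Remark 10 (Smallest feasible regret).** The standard two-point argument applies to every linear bandit with $2\le d\le T$. Let $q$ be the expected allocation proportions at $\theta=0$, and let $\bar x=\sum_aq_ax_a$. Write $D(u)=\max_{a,b}\langle x_a-x_b,u\rangle$.

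If $H(q)$ is invertible, then $\sum_aq_a\|x_a-\bar x\|^2_{H(q)^{-1}}\ge d-1$. Hence some $u$ has $D(u)=\frac12\sqrt{(d-1)/T}$ and $T\|u\|^2_{H(q)}\le1/4$. If $H(q)$ is singular, take such a $u$ in its kernel. By Pinsker's inequality, the laws at $\pm u$ are within total variation $1/4$ of the law at $0$. Every arm has $\Delta_a(u)+\Delta_a(-u)=D(u)$. It follows that $\mathcal R\ge TD(u)/4=\sqrt{(d-1)T}/8$.

### 7.3 Proof of Corollary 4

The frontier bounds follow from Theorems 1 and 3 once $\Gamma$ is computed. For all $a,b$ and $u\ne0$, Cauchy–Schwarz gives
$$\Gamma(\theta,\lambda)\ge\frac{\langle x_a-x_b,u\rangle^2}{(\lambda+\Delta_a+\Delta_b)^2\max_i(u^\top H_iu/c_i)}.\tag{18}$$

*Part 1.* Playing $a$ and $b$ reveals both of their rewards. Give each the weight $2/(\lambda+\Delta_a+\Delta_b)^2$. This achieves the required precision at cost at most $4/\lambda^2$. For the lower bound, use (18) at $\theta=0$. In a linear bandit, take $u\ne0$ orthogonal to $x_b$, and let $a$ maximize $|\langle x_a,u\rangle|$. In a graph, take $u=x_a$.

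*Part 2.* Give weight $2/\lambda^2$ to an observer of each of the two actions. This costs at most $8/\lambda^3$. Conversely, there are $a\ne b$ such that neither observes $a$. Give these two actions mean $1$ and all others mean $0$. With $u=x_a$, (18) gives $\Gamma(\lambda)\ge\lambda^{-3}$.

*Part 3.* By (1), $\Gamma(1)\lambda^{-2}\le\Gamma(\lambda)\le\Gamma(1)\lambda^{-3}$, and $0<\Gamma(1)<\infty$. Suppose local observability fails at $\theta$, which we may scale into $\Theta$. Then some $u$ separates two optimal actions while $H_iu=0$ for every optimal $i$. Inequality (18) gives a lower bound of order $\lambda^{-3}$.

Now suppose the game is locally observable, and fix $\theta$. Each edge of $\operatorname{conv}\{x_a\}$ is the optimal face for some parameter. Its direction is therefore estimable from the actions on that edge. Every vertex is joined to a fixed optimal vertex by an edge path along which the reward does not decrease.

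Each $x_a$ is a fixed convex combination of vertices. These vertices have gaps at most $M\Delta_a$, where $M$ depends only on the game. Thus $x_a-x_b$ is estimable from the actions with gap at most $M(\Delta_a+\Delta_b)$. There are finitely many sets of actions, so the comparison cost is at most a game-dependent multiple of
$$\frac{1+(\Delta_a+\Delta_b)/\lambda}{(\lambda+\Delta_a+\Delta_b)^2}\le\lambda^{-2}.\qquad∎$$

## 8. Conclusion

Low regret requires all comparisons among actions to be resolved, so its minimax value can grow with the dimension. At a given regret level, the unavoidable variance of the allocation is the horizon times the cost of just one comparison, up to a factor $\log^2K$. This explains the nearly $K$-free product of Wang, Ye and Zhong. It also shows that the product law fails exactly when optimal actions can be compared only by playing suboptimal ones.

For general games, our upper bound assumes Gaussian noise and $T\ge\widetilde O(d^4)\,\Gamma$. We do not know whether $\widetilde O(d)\,\Gamma$ always suffices, as it does for linear bandits. Both algorithms also need the horizon and enumerate the action set.
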